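\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\Mb}{\mathbb{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Estimating Controlled Markov Chains Offline:\\ An Elementary Proof of Minimaxity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee, Honnappa, and Rao bound the number of samples that the empirical estimator needs to learn the transition matrices of a geometrically mixing controlled Markov chain, and state that their bound is minimax up to logarithms. We give a short and elementary proof of both parts. The first term of their printed bound omits the return time. We restore it and show that this correction is forced. For the upper bound, a one-step drift inequality replaces the Bernstein inequality for mixing sequences. For the lower bound, one family of chains and one change of measure replace two families, a packing, and a cover time estimate. The proof uses one assumption fewer and gives bounds that match up to constants when the mixing constant is bounded.
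\end{abstract}

\noindent\textit{Key words:} controlled Markov chains, sample complexity, minimax lower bounds, mixing, martingales.

\section{Introduction}

This paper revisits the sample complexity of learning a controlled Markov chain (CMC) from one logged trajectory. The chain has $d$ states and $k$ controls. Its next state $X_{i+1}$ is drawn from row $X_i$ of an unknown matrix $M^{(a_i)}$, and the control $a_i$ may depend on the whole past. The main theorem of Banerjee, Honnappa, and Rao \cite[Theorem 2]{BHR} says that counting transitions is minimax optimal when expected return times are bounded and the process mixes geometrically. We take up the following question:
\begin{quote}
\centering
\textit{Can this theorem be proved directly from its assumptions, without the concentration theory of mixing sequences?}
\end{quote}
We show that it can. Our only tools are Hoeffding's lemma and the basic properties of relative entropy.

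\subsubsection*{Contributions.}
For states $s,t$ and a control $l$, the visit count and the empirical estimator are
\begin{equation}\label{eq:est}
N_s^{(l)}:=\sum_{i=1}^m\ind[X_i=s,\,a_i=l],\qquad
\hat M^{(l)}_{s,t}:=\frac{1}{N_s^{(l)}}\sum_{i=1}^m\ind[X_i=s,\,a_i=l,\,X_{i+1}=t].
\end{equation}
A row with no visits is set to the uniform distribution. Let $T$ bound the expected return times.

\begin{enumerate}
\item We prove the main theorem of \cite{BHR} in a sharper form (Theorem~\ref{thm:main}). For a bounded mixing constant, accuracy $\eps$ in the row-sum norm with confidence $1-\delta$ takes $\Theta\big(T(d+\log(dk/\delta))/\eps^2\big)$ samples. When $T\asymp dk$, this is the rate $\Theta(d^2k)$ announced in \cite{BHR}. The entrywise norm is treated at the same time.

\item The same argument gives the bound of \cite[Theorem 1]{BHR} under summable mixing (Theorem~\ref{thm:sum}). Neither result uses the non-degeneracy condition \cite[Assumption 1]{BHR}.

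\item We compare our statement with the printed one term by term. The printed threshold lacks the factor $T$ in its first term and is false in that form. Its claim of optimality also cannot hold uniformly in the mixing constant, which the proof in \cite{BHR} holds fixed. Section~\ref{sec:app} proves both points and derives the corrected theorem from ours.
\end{enumerate}

Two observations account for the shorter proof. First, only the lower tail of a visit count $N$ matters. To bound it, we multiply $e^{-N/K}$, for a suitable $K$, by a bounded weight that records how far the past has shifted the expected number of future visits. The product contracts in expectation at every step (Lemma~\ref{lem:drift}). Second, for the lower bound it is enough to perturb one row of a reference chain, at an unknown location. Averaging over the location and the signs of the perturbation gives the terms $d$, $\log(dk)$, and $\log(1/\delta)$ together.

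\subsubsection*{Related Literature.}
Earlier work bears on this paper in three ways: through the estimation problem, through concentration of counts, and through lower bound techniques.

\paragraph{Estimation of transition matrices:}
The estimator \eqref{eq:est} is classical \cite{Bil}. Wolfer and Kontorovich \cite{WK} found its sample complexity for ergodic Markov chains up to logarithms, and Chan, Ding, and Li \cite{CDL} related it to cover times. The paper \cite{BHR} carries the method of \cite{WK} over to history-dependent controls. Later work gives central limit theorems for CMCs \cite{SBK} and mixing-free bounds for Markov chains under a different loss \cite{BKW}. From \cite{WK,BHR} we keep the split into a row error and a visit count, and Lemma~\ref{lem:mean} reproves a bound from \cite{BHR}. For the row error, we replace their auxiliary sampling array by a standard exponential supermartingale (see \cite{HRMS}) and the union bound over subsets used in \cite{Wei}.

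\paragraph{Concentration under mixing:}
The counts are controlled in \cite{BHR} by the inequalities of Kontorovich and Ramanan \cite{KR} and of Merlev\`ede, Peligrad, and Rio \cite{MPR}. Our treatment of summable mixing is the martingale method of \cite{KR}, which is immediate for sums. The closest result we know to Lemma~\ref{lem:drift} is Samson's lower-tail inequality \cite{Sam}, proved by transportation methods and applied to learning in \cite{ZT}. It would give the geometric case of Proposition~\ref{prop:count} with $K$ of order $C^2$, where we obtain $C\log(eC)$. Our weight is built from Gordin's martingale corrector \cite{Gor}, which Glynn and Ormoneit \cite{GO} used for concentration of Markov chains. Multiplying by it is an instance of the perturbed Lyapunov function method \cite{Kus}.

\paragraph{Minimax lower bounds:}
Perturbing the row of a rarely visited state by paired signs is the idea behind the first lower bound in \cite{WK}, which is reused in \cite{BHR}. Our change of measure is a form of Fano's method. It compares against one reference hypothesis, as in Birg\'e \cite{Bir}, and it counts points in a Hamming ball in place of building a packing, as in Duchi and Wainwright \cite{DW}.

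\subsubsection*{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:est} states the assumptions and results, and Section~\ref{sec:app} recovers the theorem of \cite{BHR} from them. Section~\ref{sec:conc} lists open questions. Complete proofs are in the appendices, and they use no result of \cite{BHR}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textit{Notations.}
The state space is $\chi=\{1,\dots,d\}$ with $d\ge2$, and the control space is $\Ib=\{1,\dots,k\}$ with $k\ge1$. We write $Z_i=(X_i,a_i)$ and $\Hc_i=\sigma(Z_0,\dots,Z_i)$. Logarithms are natural. For $\delta\in(0,1)$ we put
\[
L:=\log(2dk/\delta)>1 .
\]

\paragraph{Definitions.}
A CMC with transition matrices $\Mb=(M^{(1)},\dots,M^{(k)})$ is a process $(Z_i)_{i\ge0}$, adapted to a filtration $(\Fc_i)$, such that
\[
\Pb(X_{i+1}=t\mid\Fc_i)=M^{(a_i)}_{X_i,t}.
\]
The law of $Z_0$ is arbitrary. An estimator is a function of $(Z_0,\dots,Z_m,X_{m+1})$, where $m\ge1$, and $\hat\Mb$ denotes the estimator \eqref{eq:est}.

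The symbol $\|\cdot\|_\infty$ is used in \cite{BHR} in some places as the row-sum norm and in others as the entrywise norm. We cover both by attaching a dimension $D$ to each:
\[
\|\Mb\|:=\max_{s,l}\sum_t|M^{(l)}_{s,t}|\ \text{ with } D:=d,
\qquad\text{or}\qquad
\|\Mb\|:=\max_{s,l,t}|M^{(l)}_{s,t}|\ \text{ with } D:=1 .
\]
All our results hold for either choice. We write $\mathrm{err}(s,l)$ for the corresponding $\ell_1$ or $\ell_\infty$ norm of row $s$ of $\hat M^{(l)}-M^{(l)}$.

For a fixed pair $(s,l)$, the \emph{visit times} are $\tau_0:=0$ and $\tau_j:=\inf\{i>\tau_{j-1}:Z_i=(s,l)\}$.

\subsection{Mixing Coefficients}
For $1\le i<j\le m$, the weak mixing coefficient is
\[
\bar\eta_{i,j}:=\sup\big\|\mathrm{Law}(Z_j,\dots,Z_m\mid Z_0^{i-1}=w,\,Z_i=z)-\mathrm{Law}(Z_j,\dots,Z_m\mid Z_0^{i-1}=w,\,Z_i=z')\big\|_{TV}.
\]
Here $Z_0^{i-1}=(Z_0,\dots,Z_{i-1})$ and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The supremum runs over all $w,z,z'$ for which both conditioning events have positive probability.

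\section{Empirical Estimation of the Transition Matrices}\label{sec:est}

A row that is visited often is estimated well, whatever the logging policy.

\begin{proposition}\label{prop:row}
For every CMC, every pair $(s,l)$, and all $n,\eps>0$,
\[
\Pb\big(\mathrm{err}(s,l)>\eps,\ N_s^{(l)}\ge n\big)\le d\,2^D e^{-n\eps^2/2}.
\]
\end{proposition}

It remains to show that each row is visited often. The three assumptions below are Assumptions 2, 3, and 4 of \cite{BHR}, where our $C$ is called $\mathbb C_\Delta$. The first controls the mean count.

\begin{assumption}[Return time]\label{as:ret}
For every pair $(s,l)$ and every $j\ge1$, we have $\E[\tau_j-\tau_{j-1}\mid\Fc_{\tau_{j-1}}]<T$ almost surely.
\end{assumption}

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{as:ret}, $\E N_s^{(l)}\ge m/T-1$ for every pair $(s,l)$. In particular, $T\ge dk$.
\end{lemma}

The other two control deviations below the mean. In both, $C>1$ does not depend on $m$.

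\begin{assumption}[Summable mixing]\label{as:sum}
$1+\sum_{j=i+1}^m\bar\eta_{i,j}\le C$ for all $1\le i\le m$.
\end{assumption}

\begin{assumption}[Geometric mixing]\label{as:geo}
$\bar\eta_{i,j}\le(1-1/C)^{j-i}$ for all $1\le i<j\le m$.
\end{assumption}

The next lemma takes the place of the Bernstein inequality. It is the main step of the upper bound, so we prove it here.

\begin{lemma}\label{lem:drift}
Let $I_1,\dots,I_m$ be $\{0,1\}$-valued and adapted to a filtration $(\Hc_i)_{i=0}^m$. Put $N=\sum_iI_i$, $\mu_i=\E I_i$, and
\[
h_i:=\sum_{j=i+1}^m\big(\E[I_j\mid\Hc_i]-\mu_j\big),\qquad 0\le i\le m .
\]
If $K\ge1$ and $|h_i|\le K$ for all $i$, then $\E e^{-N/K}\le e^{-\E N/(4K)}$.
\end{lemma}

\begin{proof}
Let $V_i:=3K-h_i\in[2K,4K]$. Since $1-e^{-1/K}\ge1/(2K)$, we have $e^{-I_i/K}V_i\le V_i-I_i$. The tower property gives $\E[I_i+h_i\mid\Hc_{i-1}]=\mu_i+h_{i-1}$. Hence
\[
\E\big[e^{-I_i/K}V_i\mid\Hc_{i-1}\big]\le V_{i-1}-\mu_i\le\Big(1-\frac{\mu_i}{4K}\Big)V_{i-1}\le e^{-\mu_i/(4K)}V_{i-1}.
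\]
Applying this for $i=m,\dots,1$ gives $\E[e^{-N/K}V_m]\le e^{-\E N/(4K)}\,\E V_0$. Finally, $V_m=\E V_0=3K$.
\end{proof}

\begin{proposition}\label{prop:count}
Suppose that Assumption~\ref{as:ret} holds and $m\ge2T$. With $n:=m/(16T)$, every pair $(s,l)$ satisfies
\[
\Pb\big(N_s^{(l)}<n\big)\le e^{-n/K},\qquad\text{where } K:=
\begin{cases}
TC^2&\text{under Assumption~\ref{as:sum}},\\
C\log(eC)&\text{under Assumption~\ref{as:geo}}.
\end{cases}
\]
\end{proposition}

The two propositions and Lemma~\ref{lem:mean} are proved in Appendix~\ref{app:props}. They lead to a first sample complexity bound.

\begin{theorem}\label{thm:sum}
Let $\eps>0$ and $\delta\in(0,1)$. Under Assumptions~\ref{as:ret} and~\ref{as:sum}, $\Pb(\|\hat\Mb-\Mb\|>\eps)<\delta$ whenever
\[
m\ge64\,T\max\Big\{\frac{D+L}{\eps^2},\ TC^2L\Big\}.
\]
\end{theorem}

With $D=1$, this implies the bound in \cite[Theorem 1]{BHR}. The lower bound below shows that the extra term $Td/\eps^2$ is needed for the row-sum norm.

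\subsection{Minimax Sample Complexity}
Let $\mathcal M(T,C)$ be the class of CMCs on $\chi\times\Ib$ that satisfy Assumptions~\ref{as:ret} and~\ref{as:geo}. By Lemma~\ref{lem:mean}, it is empty unless $T\ge dk$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Let $\eps>0$ and $\delta\in(0,1)$. Every CMC in $\mathcal M(T,C)$ satisfies $\Pb(\|\hat\Mb-\Mb\|>\eps)<\delta$ whenever
\begin{equation}\label{eq:upper}
m\ge64\,T\max\Big\{\frac{D+L}{\eps^2},\ C\log(eC)\,L\Big\}.
\end{equation}
\item[(ii)] There is a universal constant $c_0>0$ with the following property. Let $T>4dk/3$, $C\ge4/3$, $0<\eps<1/32$, and $0<\delta\le1/2$. If an estimator $\tilde\Mb$ satisfies $\Pb(\|\tilde\Mb-\Mb\|>\eps)\le\delta$ for every CMC in $\mathcal M(T,C)$, or just for those in Appendix~\ref{app:ex}, then
\begin{equation}\label{eq:lower}
m\ge c_0\,T\,\frac{D+L}{\eps^2}.
\end{equation}
\end{enumerate}
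Thus, in the range of (ii), the empirical estimator is minimax up to a constant factor if $C\log(eC)=O(\eps^{-2})$, and up to a factor $O(L\log(eC))$ if $C=O(D\eps^{-2})$.
\end{theorem}

\subsection{Sketch of Proof of Theorems~\ref{thm:sum} and~\ref{thm:main}}
Both upper bounds follow by adding Propositions~\ref{prop:row} and~\ref{prop:count} and summing over the $dk$ rows. The lower bound uses a reference chain and alternatives that each differ from it in one rarely visited row.

\smallskip\noindent\textbf{STEP 1.} Each alternative has relative entropy $O(m\eps^2/T)$ with respect to the reference chain.

\noindent\textbf{STEP 2.} One estimate can be accurate for only a small fraction of the alternatives. So for some alternative, the event that the estimator is accurate has probability $e^{-\Omega(D+L)}$ under the reference chain.

\noindent\textbf{STEP 3.} That event has probability at least $1/2$ under the alternative itself, which forces the relative entropy to be $\Omega(D+L)$.

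\smallskip\noindent Appendix~\ref{app:thms} gives the details.

\section{Application to the Original Statement}\label{sec:app}

Besides our Assumptions~\ref{as:ret} and~\ref{as:geo}, Theorem 2 of \cite{BHR} assumes that there are sets $\mathcal S_i$ with $0<\zeta_2\le\Pb(Z_i\in\mathcal S_i)\le\zeta_1<1$. Put $\zeta=\max\{\zeta_1,1-\zeta_2\}$ and $\rho_\star=\max_{1\le i\le m}\max_z\Pb(Z_i=z)$. The threshold printed there is a universal constant times
\begin{equation}\label{eq:BHR}
\max\Big\{\frac{4d}{\eps^2(1+\zeta)},\ \ C_{T,\delta}\log^2C_{T,\delta},\ \ C_{\zeta,\delta}\log^2C_{\zeta,\delta}\Big\},
\end{equation}
where
\[
C_{T,\delta}=\frac{64(C\rho_\star T^2+2T)}{C_{pel}}\log\frac{6dk}{\delta},\qquad
C_{\zeta,\delta}=\frac{8}{C_{pel}}\Big(\frac{2C\rho_\star}{(1-\zeta)^2}+\frac1{1-\zeta}\Big)\log\frac{6dk}{\delta}.
\]
The number $C_{pel}$ is the unspecified constant in the exponent of the inequality of \cite{MPR}, and it depends only on $C$. It is universally bounded, because that inequality covers fair coin tosses, and it may always be decreased. We therefore take $C_{pel}\le1$.

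\paragraph{The first term needs a correction.}
Take $d=2$, $T=4k$, and $\delta=1/2$. The chains of Appendix~\ref{app:ex} satisfy all the hypotheses of \cite{BHR} with $C=4/3$ and $\zeta=3/4$ (Remark~\ref{rem:zeta}). The last two terms of \eqref{eq:BHR} stay bounded as $\eps\to0$, so \eqref{eq:BHR} is at most $8/\eps^2$ for small $\eps$. By \eqref{eq:lower}, every estimator needs at least $4c_0k/\eps^2$ samples. For large $k$ this contradicts the printed statement, in either norm.

We therefore replace the first term by $T(D+L)/\eps^2$. By \eqref{eq:lower}, no term of smaller order can serve. The change agrees with the rest of \cite{BHR}. The proof given there reuses an estimate that requires $m\gtrsim T\eps^{-2}\log(dkT/(\eps^2\delta))$, and the introduction announces the rate $d^2k$.

\paragraph{Sample complexity.}
We have $\rho_\star\ge1/(dk)\ge1/T$ by Lemma~\ref{lem:mean}. Hence $C_{T,\delta}\ge64\,CTL\ge eC$, and
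\[
C_{T,\delta}\log^2C_{T,\delta}\ge64\,T\,C\log(eC)\,L .
\]
So Theorem~\ref{thm:main}(i) implies the corrected upper bound for all values of the parameters. The third term of \eqref{eq:BHR} and the sets $\mathcal S_i$ are not needed.

\paragraph{Minimaxity.}
By \eqref{eq:lower}, the corrected first term is necessary for every $T>4dk/3$. The argument of \cite{BHR} for the other two terms takes $T\asymp dk$ and $\rho_\star\asymp1/(dk)$, and it treats $C$, $\zeta$, and $C_{pel}$ as universal constants. In that regime both terms are $O(T)$ up to logarithmic factors. Our chains lie in the same regime when $T\asymp dk$ (Remark~\ref{rem:zeta}). So \eqref{eq:lower} shows that the whole corrected threshold is necessary up to logarithmic factors for $0<\eps<1/32$, which is the minimaxity claim of \cite{BHR}.

\begin{remark}\label{rem:slow}
Some restriction on $C$ is unavoidable in that claim. Let $n=\lceil4(D+L)/\eps^2\rceil$. Markov's inequality gives $\Pb(N_s^{(l)}<n)=\Pb(\tau_n>m)\le nT/m$. Together with Proposition~\ref{prop:row}, this shows that $m\ge2dknT/\delta$ samples suffice with no mixing assumption. Thus neither \eqref{eq:BHR} nor \eqref{eq:upper} remains optimal when $C\to\infty$ with the other parameters fixed.
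\end{remark}

\section{Conclusions}\label{sec:conc}
The minimaxity of the empirical estimator follows from two supermartingale bounds and one change of measure. We close with two questions that this argument does not settle.

\paragraph{Very slow mixing.}
When $C$ is much larger than $D/\eps^2$, the bounds \eqref{eq:upper} and \eqref{eq:lower} no longer match. Remark~\ref{rem:slow} shows that the dependence on $C$ eventually saturates. The exact rate in between is determined neither here nor in \cite{BHR}.

\paragraph{Summable mixing.}
Lemma~\ref{lem:drift} needs only a uniform bound on $h_i$, but our proof of that bound uses geometric decay. We do not know whether the factor $T^2$ in Theorem~\ref{thm:sum} is necessary.

\appendix

\section{Technical Tools}\label{app:tools}
We use the following textbook facts.

\paragraph{Hoeffding's lemma \cite{Hoe}.}
If $Y$ has mean zero and lies in an interval of length $b$, then $\E e^{\lambda Y}\le e^{\lambda^2b^2/8}$. Applied conditionally, it gives Azuma's inequality: a sum $S$ of $m$ martingale differences, each at most $b$ in absolute value, satisfies $\Pb(S\le-x)\le e^{-x^2/(2mb^2)}$ for $x\ge0$. In particular, $\Pb(\mathrm{Bin}(r,1/2)\le r/4)\le e^{-r/8}$.

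\paragraph{Relative entropy \cite{CT}.}
The relative entropy $\KL(P\|Q)$ of two laws of a sequence is the sum of the $P$-expected relative entropies of their successive conditional laws (the chain rule). It satisfies $\KL(P\|Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$. For every event $A$ we have $\KL(P\|Q)\ge\kl(P(A),Q(A))$, where $\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. On $\{a\ge b\}$, this function increases in $a$ and decreases in $b$.

\section{Minimaxity Example}\label{app:ex}
Let $T>4dk/3$ and $0<\eps<1/32$. Put
\[
p:=\min\{1/d,\ 2k/T\},\qquad R:=\{1,\dots,\lfloor d/2\rfloor\},\qquad r:=\max\{1,\lfloor D/2\rfloor\}.
\]
Then $2r\le d$, $r\ge D/3$, and $|R|\ge d/3$. Let $\nu$ be the distribution that gives mass $p$ to each state of $R$ and spreads the remaining mass evenly over the other states. Then $p\le\nu(t)\le2/d$ for all $t$. Let $u_s$ be uniform on the $2r$ states $s+1,\dots,s+2r$, with addition modulo $d$.

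In every chain below, $X_0\sim\nu$, and each control is uniform on $\Ib$ and independent of the current state and the past. The filtration is $(\Hc_i)$. The reference chain has law $\Pb_0$ and matrices $\Mb_0$, with rows
\[
M^{(l)}_{s,\cdot}=\tfrac34\nu+\tfrac14u_s\quad(s\in R),\qquad M^{(l)}_{s,\cdot}=\nu\quad(s\notin R).
\]
For $\theta=(s,l,\sigma)\in\Theta:=R\times\Ib\times\{-1,1\}^r$, the alternative with law $\Pb_\theta$ and matrices $\Mb_\theta$ changes only row $s$ of $M^{(l)}$. For each $j=1,\dots,r$, it adds $4\eps\sigma_j/r$ to the entry in column $s+2j-1$ and subtracts the same amount in column $s+2j$. Since $4\eps/r<1/(8r)$, every row of every chain is a probability vector that dominates $\frac34\nu$.

\begin{lemma}\label{lem:ex}
Each of these chains belongs to $\mathcal M(T,4/3)$. For all $i\ge0$ and $t\in\chi$, it satisfies
\begin{equation}\label{eq:marg}
\tfrac34p\le\Pb(X_i=t)\le\nu(t)+p .
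\end{equation}
\end{lemma}

\begin{proof}
The process $(Z_i)$ is a Markov chain. Each of its steps can be realized, with probability $3/4$, as a fresh draw from $\nu\otimes\mathrm{Unif}(\Ib)$. Two copies that share their randomness agree from the first fresh draw onward, so $\bar\eta_{i,j}\le4^{-(j-i)}$. Given any past, each pair is visited next with probability at least $3p/(4k)$. Expected return times are therefore at most $4k/(3p)=\max\{4dk/3,\,2T/3\}<T$.

The lower bound in \eqref{eq:marg} holds because every row dominates $\frac34\nu$. We prove the upper bound by induction, the case $i=0$ being clear. We have $\sum_su_s(t)\le1$, and the single perturbed row changes by at most $1/8$ in each entry. Hence
\[
\Pb(X_{i+1}=t)\le\nu(t)+\big(\tfrac14+\tfrac18\big)\max_{s\in R}\Pb(X_i=s)\le\nu(t)+\tfrac38\cdot2p\le\nu(t)+p.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:zeta}
By \eqref{eq:marg}, these chains have $\rho_\star\le3/(dk)$. They also satisfy \cite[Assumption 1]{BHR} with $\mathcal S_i=R\times\Ib$ and $\zeta_2=1-\zeta_1=dp/4=\min\{1/4,\,dk/(2T)\}$. These two facts are used only in Section~\ref{sec:app}.
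\end{remark}

\section{Proofs of Theorems}\label{app:thms}

\subsection{Proof of Theorem~\ref{thm:sum} and of Sample Complexity in Theorem~\ref{thm:main}}
Take $K$ and $n=m/(16T)$ as in Proposition~\ref{prop:count}. In both theorems the hypothesis reads $n\ge4\max\{(D+L)/\eps^2,\,KL\}$, and it implies $m\ge2T$. Since $d<e^L$, Propositions~\ref{prop:row} and~\ref{prop:count} give
\[
\Pb(\mathrm{err}(s,l)>\eps)\le d\,2^De^{-2(D+L)}+e^{-4L}<2e^{-L}=\frac{\delta}{dk}.
\]
Summing over the $dk$ pairs completes the proof.\qed

\subsection{Proof of Minimaxity in Theorem~\ref{thm:main}}
By Lemma~\ref{lem:ex}, the chains of Appendix~\ref{app:ex} lie in $\mathcal M(T,4/3)\subset\mathcal M(T,C)$. We regard $\Pb_0$ and $\Pb_\theta$ as laws of the data $(Z_0,\dots,Z_m,X_{m+1})$.

\medskip\noindent\textbf{STEP 1.}
Let $\theta=(s,l,\sigma)$. Its perturbed row differs from the reference row by $4\eps/r$ in $2r$ entries, and the reference row is at least $1/(8r)$ in each of them. The relative entropy of the two rows is thus at most $2r\cdot(4\eps/r)^2\cdot8r=256\eps^2$. By \eqref{eq:marg}, $\Pb_\theta(Z_i=(s,l))\le2p/k\le4/T$. The chain rule gives
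\begin{equation}\label{eq:KL}
\KL(\Pb_\theta\|\Pb_0)\le(m+1)\cdot\frac4T\cdot256\eps^2\le\frac{2048\,m\eps^2}{T}.
\end{equation}

\noindent\textbf{STEP 2.}
For $\theta\in\Theta\cup\{0\}$, let $A_\theta:=\{\|\tilde\Mb-\Mb_\theta\|\le\eps\}$. By hypothesis, $\Pb_\theta(A_\theta)\ge1-\delta$. In either norm, an alternative is at distance at least $4\eps$ from $\Mb_0$ and from every alternative that perturbs another row. Two alternatives that perturb the same row and differ in $q$ signs are at distance at least $8\eps q/r$.

Suppose that $A_\theta$ occurs for some $\theta\in\Theta$. By the triangle inequality, $A_0$ fails, and $A_{\theta'}$ can occur only if $\theta'$ perturbs the same row and differs from $\theta$ in at most $r/4$ signs. By the binomial bound in Appendix~\ref{app:tools}, there are at most $2^re^{-r/8}$ such $\theta'$, including $\theta$. Therefore
\[
\sum_{\theta\in\Theta}\ind[A_\theta]\le2^re^{-r/8}\,\ind[A_0^c].
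\]
Take expectations under $\Pb_0$ and divide by $|\Theta|=2^rk|R|$. This shows that some $\theta\in\Theta$ satisfies
\[
\Pb_0(A_\theta)\le b:=\frac{\delta e^{-r/8}}{k|R|}\le\frac{e^{-1/8}}2 .
\]

\noindent\textbf{STEP 3.}
For this $\theta$ we have $\Pb_\theta(A_\theta)\ge1/2>b$, so
\[
\KL(\Pb_\theta\|\Pb_0)\ge\kl(\tfrac12,b)=\tfrac12\log\frac1{4b(1-b)}\ge c\log\frac1b
\]
for a universal $c>0$. Indeed, the ratio $\kl(\frac12,b)/\log(1/b)$ is continuous and positive on $(0,e^{-1/8}/2]$, and it tends to $1/2$ as $b\to0$.

Finally, let $x:=k|R|/\delta\ge2$. Then $2dk/\delta\le6x\le x^4$, so
\[
\log\frac1b=\frac r8+\log x\ge\frac D{24}+\frac L4\ge\frac{D+L}{24}.
\]
Comparing with \eqref{eq:KL} gives \eqref{eq:lower}. The last sentence of the theorem follows by dividing the threshold in \eqref{eq:upper} by the one in \eqref{eq:lower}.\qed

\section{Proofs of Propositions and Lemmas}\label{app:props}
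Throughout, we fix a pair $(s,l)$ and write $I_i=\ind[Z_i=(s,l)]$ and $N=N_s^{(l)}$.

\subsection{Proof of Proposition~\ref{prop:row}}
For $A\subset\chi$, let $M(A)$ and $\hat M(A)$ be the masses that the true and the estimated row give to $A$. Put
\[
G:=\sum_{i=1}^mI_i\big(\ind[X_{i+1}\in A]-M(A)\big)=N\big(\hat M(A)-M(A)\big).
\]
Given $\Fc_i$, the $i$th summand has mean zero and lies in an interval of length $I_i$. Hoeffding's lemma with $\lambda=2\eps$, applied conditionally for $i=m,\dots,1$, gives
\[
\E\exp\big(2\eps G-\eps^2N/2\big)\le1 .
\]
On the event $\{\hat M(A)-M(A)>\eps/2,\ N\ge n\}$ the exponent exceeds $n\eps^2/2$. By Markov's inequality, this event has probability at most $e^{-n\eps^2/2}$.

If the $\ell_1$ error exceeds $\eps$, then $\hat M(A)-M(A)>\eps/2$ for one of the $2^d$ sets $A$. If the $\ell_\infty$ error exceeds $\eps$, the same holds for one of the at most $2d$ singletons and complements of singletons. In both cases a union bound over at most $d\,2^D$ sets finishes the proof.\qed

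\subsection{Proof of Lemma~\ref{lem:mean}}
This is Wald's argument. We have
\[
m<\tau_{N+1}=\sum_{j\ge1}(\tau_j-\tau_{j-1})\,\ind[\tau_{j-1}\le m].
\]
The event $\{\tau_{j-1}\le m\}=\{N\ge j-1\}$ lies in $\Fc_{\tau_{j-1}}$. Taking expectations gives
\[
m\le T\sum_{j\ge1}\Pb(N\ge j-1)=T(\E N+1).
\]
The $dk$ counts add up to $m$, so $m\ge dk(m/T-1)$. Letting $m\to\infty$ gives $T\ge dk$.\qed

\subsection{Proof of Proposition~\ref{prop:count}}
All three assumptions are preserved by conditioning on $Z_0$, so we may assume that $\Hc_0$ is trivial. Lemma~\ref{lem:mean} gives $\E N\ge m/(2T)=8n$.

Let $1\le i<j\le m$ and fix $Z_0,\dots,Z_{i-1}$. As $Z_i$ varies, the values of $\E[I_j\mid\Hc_i]$ differ by at most $\bar\eta_{i,j}$, and $\E[I_j\mid\Hc_{i-1}]$ is a weighted average of them. Hence
\begin{equation}\label{eq:infl}
\big|\E[I_j\mid\Hc_i]-\E[I_j\mid\Hc_{i-1}]\big|\le\bar\eta_{i,j}.
\end{equation}

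\paragraph{CASE I: summable mixing.}
By \eqref{eq:infl}, the martingale $\E[N\mid\Hc_i]$ has increments of size at most $1+\sum_{j>i}\bar\eta_{i,j}\le C$. Since $m=16Tn$, Azuma's inequality gives
\[
\Pb(N<n)\le\exp\Big(-\frac{(7n)^2}{2mC^2}\Big)\le\exp\Big(-\frac n{TC^2}\Big).
\]

\paragraph{CASE II: geometric mixing.}
For $j>i$, telescoping \eqref{eq:infl} gives
\[
\big|\E[I_j\mid\Hc_i]-\E I_j\big|\le\sum_{v=1}^i(1-1/C)^{j-v}\le Ce^{-(j-i)/C}.
\]
The left side is also at most $1$. So the variables $h_i$ of Lemma~\ref{lem:drift} satisfy
\[
|h_i|\le\int_0^\infty\min\{1,\,Ce^{-x/C}\}\,dx=C\log(eC)=K .
\]
By Markov's inequality and Lemma~\ref{lem:drift}, $\Pb(N<n)\le e^{n/K}e^{-8n/(4K)}=e^{-n/K}$.\qed

\begin{remark}
We telescope because $\bar\eta_{i,j}$ measures the influence of $Z_i$ alone. It need not dominate the uniform mixing coefficient, as is stated in \cite[Lemma 1]{BHR}. For example, let the states be i.i.d., and let all controls equal one independent fair coin toss. Then $\bar\eta_{2,3}=0$, although $\Hc_2$ determines $a_3$.
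\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BHR} I.~Banerjee, H.~Honnappa, and V.~Rao. Off-line estimation of controlled Markov chains: Minimaxity and sample complexity. \emph{Operations Research} (2025), 2281--2295. Statements and numbering refer to the latest version of arXiv:2211.07092.

\bibitem{BKW} E.~Bensimon, A.~Kontorovich, and G.~Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428, 2026.

\bibitem{Bil} P.~Billingsley. Statistical methods in Markov chains. \emph{Ann. Math. Statist.} 32 (1961), 12--40.

\bibitem{Bir} L.~Birg\'e. A new lower bound for multiple hypothesis testing. \emph{IEEE Trans. Inform. Theory} 51 (2005), 1611--1615.

\bibitem{CDL} S.~O.~Chan, Q.~Ding, and S.~H.~Li. Learning and testing irreducible Markov chains via the $k$-cover time. In \emph{Algorithmic Learning Theory}, 2021.

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

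\bibitem{DW} J.~C.~Duchi and M.~J.~Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

\bibitem{GO} P.~W.~Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.} 56 (2002), 143--146.

\bibitem{Gor} M.~I.~Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188 (1969), 739--741.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{HRMS} S.~R.~Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.} 17 (2020), 257--317.

\bibitem{KR} L.~Kontorovich and K.~Ramanan. Concentration inequalities for dependent random variables via the martingale method. \emph{Ann. Probab.} 36 (2008), 2126--2158.

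\bibitem{Kus} H.~J.~Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{MPR} F.~Merlev\`ede, M.~Peligrad, and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS, 2009, 273--292.

\bibitem{Sam} P.-M.~Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28 (2000), 416--461.

\bibitem{SBK} Z.~Su, I.~Banerjee, and D.~Klabjan. Central limit theorems for transition probabilities of controlled Markov chains. arXiv:2508.01517, 2025.

\bibitem{Wei} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J.~Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.

\bibitem{WK} G.~Wolfer and A.~Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. \emph{Bernoulli} 27 (2021), 532--553.

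\bibitem{ZT} I.~Ziemann and S.~Tu. Learning with little mixing. arXiv:2206.08269, 2022.

\end{thebibliography}
\end{document}
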